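# On the oracle complexity of ε-solutions for robust fractional optimization problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the scenario oracle calls needed to find an ε-solution of a robust linear fractional program with nonnegative numerators and denominators on a proper cone in $\mathbb R^n$. Accuracy is relative, the output competes with points whose distance from a base point in Hilbert's projective metric is at most $\log\kappa$, and arithmetic is not counted.

For $\kappa\ge e$ and $\epsilon\le\epsilon_0n^{-2}$, where $\epsilon_0$ is an absolute constant, the deterministic and randomized complexities of the constrained problem on the orthant are both
$$\Theta\Big(\min\Big\{n\log\frac{\kappa}{\epsilon},\ n^2\log\frac{\log\kappa}{\epsilon}\Big\}\Big).$$
Thus the conditioning can enter doubly logarithmically, but only at a price quadratic in the dimension. On an arbitrary cone, in the same range, the complexity equals the metric entropy of a Hilbert ball up to a factor $O(n)$, and both extremes occur.

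Without constraints, the complexity depends on how the uncertainty is arranged. If strictly positive numerators vary independently of the denominators, $O(n\log(n/\epsilon))$ calls suffice on every cone, with no bound on the data. If they vary jointly, deterministic algorithms on the orthant need $\Omega(n^2\log\log\kappa)$ calls for large $\kappa$, even at constant accuracy.

**MSC:** Primary 90C32; 90C60; secondary 90C17; 90C25

**Keywords:** robust fractional programming; ε-solution; oracle complexity; Hilbert metric; cutting planes

## 1 Introduction

In robust fractional optimization one minimizes the worst value of an uncertain ratio, subject to constraints that must hold in every scenario.

Jeyakumar and Li [1] developed duality for such problems. Lee and Lee [2] gave optimality conditions and duality theorems for ε-solutions over a cone; see also [3]. Gorissen [4] showed that independent uncertainty in the numerator and denominator leads to one convex program, and treated joint uncertainty by iteration.

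To compute an ε-solution, one usually generates scenarios with an oracle [5]. The center of gravity method [6] needs $O(n\log(\kappa/\epsilon))$ calls, where $\kappa$ measures conditioning, and this order is optimal for convex problems with absolute tolerances [7]. Logarithms of condition numbers also govern exact linear programming in the oracle model [8]. Other oracles have been studied recently for parametric subproblems [9] and for packing and covering [10]. For a ratio, conditioning enters through the denominator: the parametric reduction in [2, Lemma 2.1] multiplies the tolerance by the smallest denominator at the solution.

Our aim is to determine how much of this dependence on conditioning is necessary.

Let $n\ge2$, let $C\subset\mathbb R^n$ be a closed, convex, pointed cone with nonempty interior, and put $C^+=\{a\mid\langle a,x\rangle\ge0\ \forall x\in C\}$. We study
$$\text{(RFP)}\qquad\min\ \Phi(x):=\max_{(a,b)\in\mathcal Z}\frac{\langle a,x\rangle}{\langle b,x\rangle}\quad\text{s.t. }\ \langle w,x\rangle\le0\ \ \forall w\in\mathcal W,\quad x\in\operatorname{int}C,$$
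where $\mathcal Z\subset(C^+\setminus\{0\})^2$ is nonempty and compact and $\mathcal W\subset\mathbb R^n$. Write $A$ for the feasible set. The problem of [2], with affine numerators and denominators on such a cone, takes this form after homogenization, each convex constraint being replaced by its linearizations. There the uncertainty is independent, that is, $\mathcal Z=\mathcal U\times\mathcal V$.

Relative errors are measured by Hilbert's projective metric
$$d(x,y)=\max_{a,b\in C^+\setminus\{0\}}\log\frac{\langle a,x\rangle\langle b,y\rangle}{\langle b,x\rangle\langle a,y\rangle},$$
whose closed balls we denote by $B(x,\rho)$. Fix $o\in\operatorname{int}C$ and $R=\log\kappa\ge1$. On the orthant we take $o=(1,\dots,1)$, so that $B(o,R)$ consists of the positive vectors with $\max_ix_i\le\kappa\min_ix_i$. Following the weak optimization problem of [11], put
$$A(R,\epsilon)=\{z\in B(o,R)\mid B(z,\epsilon)\subset A\}.$$
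We assume that this set is nonempty, and call $\bar x$ an *ε-solution* if
$$\bar x\in A\quad\text{and}\quad\Phi(\bar x)\le e^\epsilon\Phi(z)\ \text{ for all }z\in A(R,\epsilon).$$

An algorithm knows $C,o,R,\epsilon$ and may call an oracle at any $x\in\operatorname{int}C$. If $x\notin A$, it receives some $w\in\mathcal W$ with $\langle w,x\rangle>0$. Otherwise it receives a pair $(a,b)\in\mathcal Z$ attaining $\Phi(x)$. The oracle is fixed together with the instance, and computation between calls is free. Let $T_C(R,\epsilon)$ be the least worst-case number of calls with which a deterministic algorithm finds an ε-solution. Let $\widetilde T_C(R,\epsilon)$ be the same number for randomized algorithms with success probability at least $2/3$.

Put $L=\log(1/\epsilon)$, and let $H_C(R)$ be the logarithm of the least number of unit balls covering $B(o,R)$. For $\epsilon\le\epsilon_0n^{-2}$ we prove the following estimates of both $T_C$ and $\widetilde T_C$, up to absolute constant factors.

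| Cone | Number of calls |
|---|---|
| arbitrary | between $H_C(R)+nL$ and $n(H_C(R)+nL)$ |
| orthant | $\min\{n(R+L),\ n^2\log(R/\epsilon)\}$ |
| polyhedral, with $1/\epsilon$ and $R/L$ large in terms of $C,o$ | $n^2\log(R/\epsilon)$ |
| Lorentz or semidefinite, $n\ge3$ | $n(R+L)$ |

On the orthant, $\log(R/\epsilon)$ is essentially the number of exponent and mantissa bits in one coordinate. Once $R\ge nL$, each such bit costs order $n^2$ calls, whereas a fixed-point bit costs order $n$. For problems without constraints, Theorems 3.2 and 4.4 separate independent from joint uncertainty.

The upper bounds in the table use known tools, the center of gravity method and the centerpoint method of Basu and Oertel [12]; see also [13]. Lower bounds from volume growth are known in hyperbolic space [14, 15], and the Lorentz case is close to the cutting-planes game of [15]. Our main contributions are the quadratic lower bounds, the lower bound for all cones, and Theorem 3.2.

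## 2 Preliminaries

The letters $c,K$ denote positive absolute constants that may change between occurrences, and $\epsilon_0>0$ is a sufficiently small absolute constant. Logarithms are natural. For $\theta\in\operatorname{int}C^+$, the *base* $\Omega_\theta=\{x\in C\mid\langle\theta,x\rangle=1\}$ is a convex body of dimension $n-1$.

The function $d$ is a metric on the rays of $\operatorname{int}C$, and its balls meet a base in compact convex sets [16]. Directly from the definition,
$$\Phi(y)\le e^{d(x,y)}\Phi(x).\tag{1}$$
Also, if $d(z,z')\le\epsilon\le1$, then $z'$ can be rescaled so that
$$0\le\langle a,z'-z\rangle\le2\epsilon\langle a,z\rangle\quad\text{for all }a\in C^+.\tag{2}$$

**Proposition 2.1** [17] *For every nonempty finite $P\subset\mathbb R^{n-1}$ there is $x\in\operatorname{co}P$ such that each closed halfspace containing $x$ contains at least $|P|/n$ points of $P$.*

**Proposition 2.2** [18, 19] *Let $x$ be the centroid of a convex body $D\subset\mathbb R^{n-1}$. Each closed halfspace containing $x$ contains at least $1/e$ of the volume of $D$. Each nonnegative affine function $\varphi$ on $D$ satisfies $\max_D\varphi\le n\varphi(x)$.*

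**Proposition 2.3** [19] *Given a norm $\|\cdot\|$ on $\mathbb R^{n-1}$, the unique ellipsoid of least volume containing its unit ball defines a Euclidean norm with $|h|\le\|h\|\le\sqrt n\,|h|$.*

By uniqueness and compactness, this Euclidean norm depends continuously on the given norm.

Let $N(R,\rho)$ be the least number of balls of radius $\rho$ covering $B(o,R)$, so that $H_C(R)=\log N(R,1)$.

**Lemma 2.1** *For $R\ge1$ and $0<\rho\le1$,*
$$\max\Big\{H_C(R),\,(n-1)\log\frac1{3e^3\rho}\Big\}\le\log N(R,\rho)\le H_C(R)+(n-1)\log\frac K\rho.$$
*If $C$ is polyhedral with $F$ facets, then $H_C(R)\le n\log(6FR)$.*

*Proof* Fix $x\in\operatorname{int}C$ and a base $\Omega_\theta$ containing $x$. Let $a$ range over the elements of $C^+$ with $\langle a,x\rangle=1$, and put $\|h\|=\max_a|\langle a,h\rangle|$.

For $y,y'\in B(x,3)\cap\Omega_\theta$, the numbers $\langle a,y\rangle$ and $\langle a,y'\rangle$ lie in $[e^{-3},e^3]$. The distance $d(y,y')$ is the oscillation in $a$ of $\log\langle a,y\rangle-\log\langle a,y'\rangle$, which vanishes at $a=\theta$. Hence
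$$e^{-3}\|y-y'\|\le d(y,y')\le2e^3\|y-y'\|.$$
In the base, $B(x,1)$ lies between the norm balls of radii $1/3$ and $2$ about $x$. By comparison of volumes, the number of $\rho$-balls needed to cover it lies between $(3e^3\rho)^{1-n}$ and $(K/\rho)^{n-1}$. This proves the first assertion.

For the second, let $a_1,\dots,a_F$ define the facets, with $\langle a_i,o\rangle=1$. Consider the at most $5FR$ forms $a_i-e^{s/2}a_1$, where $s$ is an integer with $|s|\le2R$. Classify the points of $B(o,R)$ by the set of these forms that are nonnegative there. Since $M$ linear forms on $\mathbb R^n$ produce at most $(M+1)^n$ such patterns, there are at most $(6FR)^n$ classes. Within a class each $\log(\langle a_i,x\rangle/\langle a_1,x\rangle)$ varies by at most $1/2$, so the class has diameter at most $1$. □

## 3 Upper bound theorems

We say that a call at $x$ *discards* $z$ if it returns $w$ with $\langle w,z\rangle>0$, or returns $(a,b)$ with $\langle a,z\rangle\ge\Phi(x)\langle b,z\rangle$. If a feasible $z$ is discarded, then $x$ is feasible and $\Phi(x)\le\Phi(z)$. Our algorithms output the best feasible point queried.

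**Lemma 3.1** *Fix a base $\Omega_\theta$.*

(i) *All points of a nonempty finite set $P\subset\Omega_\theta\cap\operatorname{int}C$ can be discarded with at most $n\log|P|+1$ calls.*

(ii) *Let $D\subset\Omega_\theta$ be a convex body and $0<\lambda<1$. With at most $3n\log(1/\lambda)+1$ calls one can ensure that, for every $z\in D$, some point of $(1-\lambda)z+\lambda D$ is discarded.*

*Proof* A call at $x$ discards a closed halfspace containing $x$. For (i), query the point that Proposition 2.1 provides for the remaining set. Its size is then multiplied by at most $1-1/n$.

For (ii), query the centroid of the remaining part of $D$, which is convex. Its volume is multiplied by at most $1-1/e$. Within the stated number of calls it falls below $\lambda^{n-1}\operatorname{vol}D$. □

**Theorem 3.1** *For every cone $C$, $R\ge1$ and $0<\epsilon\le1/2$,*
$$T_C(R,\epsilon)\le Kn\min\{H_C(R)+nL,\ R+L\}.$$

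*Proof* By (1), it suffices to discard a point of $B(z,\epsilon)$ for every $z\in B(o,R)$. The first bound follows by applying Lemma 3.1(i) to the centers of a smallest cover by ε-balls, and using Lemma 2.1.

For the second, take $D=B(o,R)\cap\Omega_\theta$ and $\lambda=\epsilon e^{-2R}/2$. For $y,z\in D$ and $a\in C^+$ we have $\langle a,y\rangle\le e^{2R}\langle a,z\rangle$. Therefore
$$d\big((1-\lambda)z+\lambda y,\,z\big)\le\log\Big(1+\frac{\lambda e^{2R}}{1-\lambda}\Big)\le\epsilon,$$
and Lemma 3.1(ii) applies. □

With independent uncertainty and no constraints, the range $R$ can be removed altogether. We first round the numerator, as in [20, 21]. The difficulty is that only points of $C$ may be queried.

**Theorem 3.2** (Independent uncertainty) *Let $\mathcal W=\emptyset$ and $\mathcal Z=\mathcal U\times\mathcal V$, where $\mathcal U\subset\operatorname{int}C^+$. For $0<\epsilon\le1/2$, a deterministic algorithm that knows only $C$ and $\epsilon$ finds, with at most $Kn\log(n/\epsilon)$ calls, a point $\bar x$ satisfying*
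$$\Phi(\bar x)\le e^\epsilon\inf_{z\in\operatorname{int}C}\Phi(z).$$

*Proof* We have $\Phi=f/g$, where $f(x)=\max_{a\in\mathcal U}\langle a,x\rangle$ and $g(x)=\min_{b\in\mathcal V}\langle b,x\rangle$. The numerator returned at $x$ attains $f(x)$.

Obtain $a_0\in\mathcal U$ from any call. For $k=1,\dots,2n$, put $\theta_k=a_0+\dots+a_{k-1}$, query the centroid $x_k$ of $\Omega_{\theta_k}$, and let $a_k$ be the numerator returned. We claim that
$$\mu:=\min_kf(x_k)\le(2n)^{3/2}.\tag{3}$$

The $2n\times2n$ matrix $M_{ik}=\langle a_i,x_k\rangle/f(x_k)$ has rank at most $n$, entries in $[0,1]$ and unit diagonal. Write $M=S+E$, where $E$ is its strictly upper triangular part. Since $\langle\theta_k,x_k\rangle=1$, every column of $E$ has sum at most $1/\mu$. Hence $\|E\|_{\rm op}\le\sqrt{2n}/\mu$.

As $S+E$ has rank at most $n$, the $n$ smallest singular values of $S$ are at most $\sqrt{2n}/\mu$. The others are at most $2n$. Thus
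$$1=\det S\le(2n)^n\big(\sqrt{2n}/\mu\big)^n,$$
which is (3).

Choose $k$ attaining $\mu$ and put $D=\Omega_{\theta_k}$. On $D$ we have $f\ge1/(2n)$ by the definition of $\theta_k$, and $f\le n\mu$ by Proposition 2.2. So $\max_Df\le\Lambda\min_Df$ with $\Lambda=6n^{7/2}$. Put $\lambda=\epsilon/(2\Lambda)$. Since $f$ is convex and $g$ is concave and nonnegative,
$$\Phi\big((1-\lambda)z+\lambda y\big)\le\frac{1-\lambda+\lambda\Lambda}{1-\lambda}\,\Phi(z)\le e^\epsilon\Phi(z)$$
for $z\in D\cap\operatorname{int}C$ and $y\in D$. Lemma 3.1(ii) completes the proof. □

## 4 Lower bound theorems

All our lower bounds come from the following game. Let $m,\ell,k$ be positive integers with $k\le\lceil m/2\rceil$. The hidden data consist of a uniformly random sequence of distinct indices $\pi_1,\dots,\pi_k\in\{1,\dots,m\}$ and independent uniform strings $\sigma_{t,j}\in\{0,1\}^\ell$. Put
$$J_t=\{1,\dots,m\}\setminus\{\pi_1,\dots,\pi_{t-1}\}.$$

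A *guess* assigns to each nonempty $J\subset\{1,\dots,m\}$ an index $j(J)\in J$ and a string $s(J)\in\{0,1\}^\ell$. It is evaluated in stages $t=1,\dots,k$. In stage $t$, with $j=j(J_t)$:

1. The strings $s(J_t)$ and $\sigma_{t,j}$ are compared from left to right, and the evaluation stops at the first mismatch.
2. If they agree, the index $j$ is *tested*, and the evaluation stops if $j\ne\pi_t$.

The guess *wins* if it passes all stages. The player sees the outcome of every comparison and test performed.

**Lemma 4.1** *A player who wins within $Q$ guesses with probability at least $2/3$ has $Q\ge km\ell/300$.*

*Proof* Expose the hidden data only as the evaluations require. A bit inspected for the first time stops the evaluation with conditional probability $1/2$. Hence the number $X$ of distinct bits inspected satisfies $\mathbb EX\le2Q$.

Call stage $t$ *cheap* if $\pi_t$ is among the first $\lfloor m/40\rfloor$ distinct indices tested there. After the stage is first reached and until it is first passed, $\pi_t$ is conditionally uniform on the untested elements of $J_t$. Since $|J_t|\ge m/2$, the stage is cheap with probability at most $1/20$. So the probability that at least $k/2$ stages are cheap is at most $1/10$.

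An index $j$ is tested in stage $t$ only after all bits of $\sigma_{t,j}$ have been inspected. A win with fewer than $k/2$ cheap stages therefore requires $X\ge km\ell/80$. By Markov's inequality,
$$\frac23\le\frac1{10}+\frac{160Q}{km\ell},$$
and the assertion follows. □

To play this game on an arbitrary cone, we need to split separated sets evenly, with a margin in the Hilbert metric.

**Lemma 4.2** *Let $\rho=2000n\epsilon\le1$. Let $P\subset\operatorname{int}C$ be a finite set of at least two points, with pairwise distances at least $2\rho$. Then some linear form is positive on $B(z,\epsilon)$ for at least $|P|/40000$ points $z\in P$, and negative on $B(z,\epsilon)$ for at least $|P|/40000$ points $z\in P$.*

*Proof* Rescale $P$ to lie in a base $\Omega_\theta$. For $x\in\operatorname{co}P$, let $\|h\|_x$ be the oscillation of $\langle a,h\rangle/\langle a,x\rangle$ over $a\in C^+\setminus\{0\}$. This seminorm has kernel $\mathbb Rx$. Applying Proposition 2.3 on $\theta^\perp$ gives Euclidean seminorms $|\cdot|_x$ with the same kernel, continuous in $x$, such that $|h|_x\le\|h\|_x\le\sqrt n\,|h|_x$.

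For $z\in P$ put
$$M_z=\max_a\frac{\langle a,z\rangle}{\langle a,x\rangle},\qquad\lambda_z=\frac1{\max\{|z|_x,\ \rho M_z/(2\sqrt n)\}}.$$
Then $\lambda_z|z|_x\le1$. Since $\|z\|_x=M_z(1-e^{-d(x,z)})$, equality holds whenever $d(x,z)\ge\rho$, and hence for all but at most one $z\in P$. The weights $\lambda_z$ are positive and continuous in $x$. By Brouwer's theorem we may choose $x$ with
$$x=\sum_z\lambda_zz\Big/\sum_z\lambda_z.$$

Let $w$ be a standard Gaussian linear form on the Euclidean space $(\mathbb R^n/\mathbb Rx,|\cdot|_x)$, with dual norm $|w|$. Put $X(z)=\lambda_z\langle w,z\rangle$ and write $\operatorname{av}$ for the average over $P$. The choice of $x$ gives $\operatorname{av}X=0$. With $V=\operatorname{av}X^2+|w|^2/n$, we have
$$\mathbb E\operatorname{av}|X|\ge\tfrac12\sqrt{2/\pi}>0.39,\qquad\mathbb EV\le2.$$
Fix $w$ with $\operatorname{av}|X|-V/10\ge0.19$. As $\operatorname{av}|X|\le\sqrt V$, we get $V\le100$.

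The positive and negative parts of $X$ each have average at least $0.09$. If $\beta$ is the fraction of points with $X>0.04$, the Cauchy–Schwarz inequality gives $0.09\le0.04+10\sqrt\beta$, so $\beta\ge1/40000$. The same holds for $X<-0.04$.

Finally, let $z'\in B(z,\epsilon)$ be scaled as in (2). Then $|z'-z|_x\le2\epsilon M_z$, and
$$\lambda_z|\langle w,z'-z\rangle|\le\frac{2\sqrt n}{\rho M_z}\cdot10\sqrt n\cdot2\epsilon M_z=0.02.$$
Thus $w$ keeps its sign on $B(z,\epsilon)$ whenever $|X(z)|>0.04$. □

**Theorem 4.1** (Arbitrary cones) *For every cone $C$, $R\ge1$ and $0<\epsilon\le\epsilon_0n^{-2}$,*
$$c\,(H_C(R)+nL)\le\widetilde T_C(R,\epsilon)\le T_C(R,\epsilon)\le Kn\,(H_C(R)+nL).$$
*The lower bound holds for instances with a constant objective and finite $\mathcal W$.*

*Proof* The upper bound is in Theorem 3.1. Let $\rho=2000n\epsilon$, and let $P$ be a maximal $2\rho$-separated subset of $B(o,R)$. For small $\epsilon_0$ we have $6e^3\rho\le\sqrt\epsilon$, so Lemma 2.1 gives
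$$\log|P|\ge\max\{H_C(R),\,(n-1)L/2\}\ge(H_C(R)+nL)/5.$$

Put $\ell=\lfloor\log|P|/\log40000\rfloor$. Repeated use of Lemma 4.2 produces nested nonempty sets $P_\tau$, indexed by the binary strings of length at most $\ell$, and forms $w_\tau$ for $|\tau|<\ell$. The form $w_\tau$ is negative on the ε-balls about $P_{\tau0}$ and positive on those about $P_{\tau1}$. Fix $\theta\in\operatorname{int}C^+$. By compactness, for small $\zeta>0$ the forms
$$w_{\tau,0}=w_\tau+\zeta\theta,\qquad w_{\tau,1}=-w_\tau+\zeta\theta$$
are negative on the ε-balls about $P_{\tau0}$ and $P_{\tau1}$, respectively.

For a hidden string $\sigma\in\{0,1\}^\ell$, let $\mathcal W$ consist of the forms $w_{\tau,i}$ for which $\tau i$ is a prefix of $\sigma$. Then $P_\sigma\subset A(R,\epsilon)$.

A query $x$ determines a string $s(x)$: after the prefix $\tau$, its next bit is $1$ exactly when $\langle w_\tau,x\rangle\ge0$. If $s(x)\ne\sigma$, the constraint at the first mismatch is violated, and the oracle returns it. If $s(x)=\sigma$, the oracle gives any valid answer.

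Every feasible output $x$ has $s(x)=\sigma$. Counting the output as one more guess, an algorithm becomes a player of the game with $m=k=1$. Lemma 4.1 gives $\widetilde T_C(R,\epsilon)+1\ge\ell/300$. The additive constants are absorbed by taking $\epsilon_0$ small. □

On the orthant we can embed the full game. Each stage contains about $n$ independent binary searches, and the algorithm must finish a search to learn whether it was the right one. Independent searches also underlie the mixed-integer lower bounds in [22]. The new feature here is that the right search makes the constraints of all the other searches inactive. Their coordinates can then be used again, for about $n$ stages.

**Lemma 4.3** *Let $C=\mathbb R^n_+$, $m=\lfloor n/2\rfloor$, $1\le k\le\lceil m/2\rceil$, $\ell\ge1$ and $\delta>0$. One can associate a guess with each $x\in\operatorname{int}C$, and a point $z$ with each choice of hidden data, so that the following hold.*

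(i) $d(z,o)\le k\big(2^{\ell+2}\delta+\log(16n/\delta)\big)$.

(ii) *If the guess of $x$ does not win, its evaluation determines $p,q\in C^+\setminus\{0\}$, from a finite set, such that*
$$\langle p,x\rangle\ge e^{\delta/8}\langle q,x\rangle,\qquad\langle p,z\rangle\le e^{-\delta/4}\langle q,z\rangle.\tag{4}$$

*Proof* Name the first $2m$ coordinates $u_1,v_1,\dots,u_m,v_m$. Identify strings with the integers $0,\dots,2^\ell-1$, most significant bit first. Put
$$Y=2^\ell\delta,\qquad\eta=\frac{e^{-Y}(e^{-\delta/8}-e^{-\delta/4})}{2m},\qquad\Gamma=\frac{2e^{Y+\delta/4}}\eta.$$

*The point $z$.* For $j=\pi_t$ set
$$u_j=\Gamma^{-t},\qquad v_j=\Gamma^{-t}e^{(\sigma_{t,j}+1/2)\delta}.$$
Set every other coordinate equal to $\Gamma^{-k-1}$. Then $d(z,o)\le k\log\Gamma+Y$. From $e^{\delta/8}-1\ge\delta/8$ we get $\log\Gamma\le2Y+\delta/2+\log(32m/\delta)$. Since $\delta\le Y/2$, this proves (i).

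*The guess of $x$.* Let $j=j(J)$ be the first index maximizing $u_j+v_j$ over $J$. Let $s(J)$ be $\lfloor\delta^{-1}\log(v_j/u_j)\rfloor$, truncated to the range $0,\dots,2^\ell-1$.

Suppose that the evaluation stops in stage $t$, and put $j=j(J_t)$ and $s=s(J_t)$. If $s\ne\sigma_{t,j}$, let $r$ be $\delta$ times the integer whose digits are their common prefix, then $1$, then zeros. Thus $0<r<Y$, and $r$ separates the two dyadic blocks that contain the strings. Using the linear form $S=\sum_{i\in J_t}(u_i+v_i)$, define $p$ and $q$ as follows.

| Outcome | $p$ | $q$ |
|---|---|---|
| $s>\sigma_{t,j}$ | $v_j$ | $e^{r-\delta/4}u_j+\eta S$ |
| $s<\sigma_{t,j}$ | $u_j$ | $e^{-r-\delta/4}v_j+\eta S$ |
| $s=\sigma_{t,j}$ and $j\ne\pi_t$ | $u_j+v_j$ | $\eta S$ |

These forms depend only on what the player sees.

*The inequality at $x$.* In the first case $v_j\ge e^ru_j$, and in the second $v_j<e^ru_j$. So in all three cases, evaluating at $x$,
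$$q-\eta S\le e^{-\delta/4}p,\qquad S\le m(u_j+v_j)\le2me^Yp.$$
The choice of $\eta$ gives $q\le e^{-\delta/8}p$.

*The inequality at $z$.* If $j=\pi_t$, only the first two cases occur. At $z$, the value $\log(v_j/u_j)$ is at most $r-\delta/2$ in the first case and at least $r+\delta/2$ in the second. The inequality follows without using the term $\eta S$.

If $j\ne\pi_t$, then $j\in J_t\setminus\{\pi_t\}$, so at $z$ we have $u_j\le\Gamma^{-t-1}$ and $v_j\le e^Yu_j$. Also $S\ge u_{\pi_t}=\Gamma^{-t}$. Hence
$$\langle p,z\rangle\le2e^Y\Gamma^{-t-1}=e^{-\delta/4}\eta\,\Gamma^{-t}\le e^{-\delta/4}\langle q,z\rangle.\qquad\square$$

**Theorem 4.2** (The orthant) *Let $C=\mathbb R^n_+$, $R\ge1$ and $0<\epsilon\le\epsilon_0n^{-2}$. Up to absolute constant factors, both $T_C(R,\epsilon)$ and $\widetilde T_C(R,\epsilon)$ equal*
$$\min\{n(R+L),\ n^2\log(R/\epsilon)\}.$$
*The lower bound holds for instances with a constant objective and finite $\mathcal W$.*

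*Proof* Since $\log n\le L/2$, the upper bound follows from Theorem 3.1 and Lemma 2.1. If $R<4L$, the lower bound follows from Theorem 4.1.

Suppose that $R\ge4L$. In Lemma 4.3 take
$$\delta=4\epsilon,\qquad k=\min\{\lceil m/2\rceil,\ \lfloor R/(4L)\rfloor\},$$
and let $\ell$ be the largest integer with $2^\ell\delta\le R/(8k)$. For small $\epsilon_0$ we have $\log(16n/\delta)\le2L$ and $64k\le\epsilon^{-1/2}$. Therefore
$$d(z,o)\le R/2+2kL\le R,\qquad2^\ell>\frac R{64k\epsilon}\ge\sqrt{R/\epsilon}.$$

Given the hidden data, let $\mathcal W$ consist of all the forms $p-q$ that arise from non-winning points. By (4) and the definition of $d$, we have $B(z,\epsilon)\subset A$. At a non-winning point the oracle returns that point's own form $p-q$, which is violated by (4). At a winning point it gives any valid answer.

Every feasible point wins, and the answers before the first win are known to the player. Lemma 4.1 now gives
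$$\widetilde T_C(R,\epsilon)+1\ge\frac{km\ell}{300}\ge cn\min\{n,R/L\}\log(R/\epsilon)\ge c\min\{n^2\log(R/\epsilon),\,nR\}.$$
As $R\ge4L$ and $\epsilon_0$ is small, this proves the theorem. □

The quadratic law holds on every polyhedral cone. The comparison with the orthant uses a flag of faces, as in [23].

**Theorem 4.3** (Polyhedral cones) *For every polyhedral $C$ and $o\in\operatorname{int}C$ there is $K_0=K_0(C,o)$ such that, for $0<\epsilon\le1/K_0$ and $R\ge K_0L$,*
$$cn^2\log(R/\epsilon)\le\widetilde T_C(R,\epsilon)\le T_C(R,\epsilon)\le Kn^2\log(R/\epsilon).$$

*Proof* If $K_0$ exceeds the number of facets, the upper bound follows from Theorem 3.1 and Lemma 2.1.

Choose faces $\{0\}=F_0\subset F_1\subset\dots\subset F_n=C$ with $\dim F_i=i$, and points $g_i\in\operatorname{ri}F_i$. Let $\xi_i$ be the coordinates in the basis $g_1,\dots,g_n$. A form $a_i\in C^+$ exposing $F_{i-1}$ can be written as $\sum_{j\ge i}\alpha_{ij}\xi_j$ with all $\alpha_{ij}>0$.

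Suppose that $\xi_1(z)\ge\dots\ge\xi_n(z)>0$, and scale $z'\in B(z,\epsilon)$ as in (2). Applying (2) successively to $a_n,\dots,a_1$ gives
$$|\xi_i(z'-z)|\le K_1\epsilon\,\xi_i(z),\qquad i=1,\dots,n,\tag{5}$$
where $K_1\ge1$ depends only on the $\alpha_{ij}$.

Put $R'=R/(2n)$ and $\epsilon'=4K_1\epsilon$, and use the coordinates $x_i=e^{iR'}\xi_i$. In these coordinates take any orthant instance with constant objective and parameters $R',\epsilon'$, and a point $z\in A(R',\epsilon')$. Add the constraints $x_i\ge0$ and $x_i\le e^{R'+1}x_j$ for all $i,j$, and regard the result as an instance on $C$.

The numbers $\xi_i(z)$ are nonincreasing, with $\xi_1(z)/\xi_n(z)\le e^{nR'}$. Thus $d(z,\sum_ig_i)\le R/2$ in the metric of $C$, and $z\in B(o,R)$ for large $K_0$. By (5), the ε-ball about $z$ in $C$ lies in its $\epsilon'$-ball in the orthant, and so is feasible.

A query in $C$ either violates an added constraint or has positive coordinates, in which case it can be passed to the orthant oracle. Hence the lower bound of Theorem 4.2 for $R',\epsilon'$ applies to $\widetilde T_C(R,\epsilon)$. For large $K_0$ we have $nR'\ge n^2\log(R/\epsilon)$ and $\log(R'/\epsilon')\ge\frac12\log(R/\epsilon)$, which completes the proof. □

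We next show that independence is essential in Theorem 3.2.

**Theorem 4.4** (Joint uncertainty) *Let $C=\mathbb R^n_+$, $R\ge Kn^2$ and $0<\epsilon\le1/10$. Every deterministic algorithm needs at least $cn^2\log R$ calls on some instance in which $\mathcal W=\emptyset$, the set $\mathcal Z$ is finite, $1\le\Phi\le2$, and $\Phi$ has a global minimizer in $B(o,R)$. This order is optimal when $\epsilon\ge1/R$.*

*Proof* Put $Q=\lceil n^2\log R\rceil$. In Lemma 4.3 take $\delta=8\log(4Q)$, $k=\lceil m/2\rceil$, and the largest $\ell$ with $2^\ell\delta\le R/(8n)$. For large $K$ we have $d(z,o)\le R$ and $\ell\ge c\log R$.

Suppose that the queries and output of an algorithm together number fewer than $\min\{Q,km\ell/300\}$. We may assume that it never repeats a query. Play its successive points $x_i$, including the output, as guesses. If $x_i$ does not win, obtain $p_i,q_i$ from Lemma 4.3 and put
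$$b_i=p_i+q_i,\qquad a_i=b_i+\gamma_ip_i,\qquad\gamma_i=1-\frac i{4Q}.$$
Answer with a pair among $(a_1,b_1),\dots,(a_i,b_i)$ that has the largest ratio at $x_i$.

By Lemma 4.1, for some hidden data none of these guesses wins. Fix such data, and let $\mathcal Z$ consist of all the pairs $(a_i,b_i)$ and one pair of constant ratio $3/2$. By (4),
$$\frac{\langle a_i,x_i\rangle}{\langle b_i,x_i\rangle}\ge1+\gamma_i\Big(1-\frac1{4Q}\Big)\ge1+\gamma_{i+1}\ge\frac74.$$
Every later pair has ratio at most $1+\gamma_{i+1}$ everywhere. So all the answers were exact worst cases for $\mathcal Z$, and the output has value at least $7/4$.

At $z$, every ratio is at most $3/2$ by (4). Thus $z$ is a global minimizer, with value $3/2$. Since $7/6>e^{1/10}$, the algorithm fails. The last assertion follows from Theorem 3.1 and Lemma 2.1. □

**Remark 4.1** The deterministic lower bounds persist if the oracle returns a most violated constraint. To simulate such an oracle, keep a list of constraints. When the original oracle returns $w$, append $\lambda w$, with $\lambda>0$ so small that no earlier answer changes, and report a most violated member of the list. At the end, append the rest of the finite set $\mathcal W$ in the same way. The feasible set is unchanged, and every answer is correct for the rescaled instance.

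**Remark 4.2** Our upper bounds do not assert polynomial running time. For joint uncertainty without constraints, we have not determined the dependence on ε when it is much smaller than $1/R$.

We close with two examples. The first shows that the lower estimate in Theorem 4.1 is attained. By Theorem 4.3 and Lemma 2.1, so is the upper one.

**Example 4.1** Let $C$ be the cone of positive semidefinite matrices of order $s\ge2$, so that $n=s(s+1)/2$, and let $o=I$. Suppose that $R>2\log12$, and put $\tau=4e^{-R/2}$. For $\lceil s/2\rceil\times\lfloor s/2\rfloor$ matrices $G$ with $\|G\|_{\rm op}\le1$, define
$$X_G=\begin{pmatrix}I&G^{\mathsf T}\\G&GG^{\mathsf T}+\tau^2I\end{pmatrix}.$$
Its condition number is at most $16/\tau^2$, so $d(X_G,o)\le R$. Evaluating at vectors of the forms $(y,0)$ and $(-G^{\mathsf T}y,y)$ gives
$$d(X_G,X_{G'})\ge\log\big(1+\|G-G'\|_{\rm op}^2/\tau^2\big).$$
This exceeds $2$ when $\|G-G'\|_{\rm op}\ge3\tau$. The matrices $G$ fill the unit ball of a space of dimension at least $n/3$. Comparison of volumes yields
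$$H_C(R)\ge\frac n3\Big(\frac R2-\log12\Big),$$
and this inequality is trivial for smaller $R$.

For $n\ge3$, the Lorentz cone $\{(\alpha,\beta,y)\in\mathbb R_+^2\times\mathbb R^{n-2}\mid\alpha\beta\ge|y|^2\}$, with $o=(1,1,0)$, satisfies the same bound. Use the points $(1,|y|^2+\tau^2,y)$ with $|y|\le1$, and the forms $\alpha$ and $\beta-2\langle y_0,y\rangle+|y_0|^2\alpha$.

By Theorems 3.1 and 4.1, both cones have deterministic and randomized complexity $\Theta(n(R+L))$ for $R\ge1$ and $\epsilon\le\epsilon_0n^{-2}$.

**Example 4.2** Our algorithms stop by counting or by volume. One might instead hope to stop by the single-scenario conditions of [2, Theorem 3.3], and [2, Remark 4.1] asks whether the dual built from them satisfies ε-weak duality. It does not.

In the notation of [2], with additive tolerance $0\le\epsilon<3/4$, take
$$C=\mathbb R_+,\quad\mathcal U=[0,1],\quad f(x,u)=3(1-u)+3ux,\quad g(x,v)=1+x,\quad h_1\equiv-1.$$
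Let $\bar x=0$, $\bar u=1$ and $\bar r=3-\epsilon$, and let the multiplier and all auxiliary tolerances be zero. Conditions (12)–(14) of [2] become
$$0\in3-\bar r+(-\infty,0],\qquad3-\bar r=\epsilon,\qquad-\epsilon\le0,$$
and all three hold. But the robust value at $x=1$ is $3/2<\bar r-\epsilon$. So weak duality fails, as does the sufficiency part of that theorem.
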